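# Learning arbitrary stochastic deterministic automata faster than by enumeration

Claude

*Autonomous unpublished manuscript*

Running head: Learning arbitrary stochastic automata

## Abstract

We study the time needed to learn a stochastic deterministic automaton from random strings when nothing is assumed about it. For $n$ states, $k$ letters, expected length $T$ and accuracy $\varepsilon$, let $\ell=\log(knT/\varepsilon)$ and $D=kn\log(1+\min\{n,\ell/k\})$. We give an algorithm whose time is $2^{O(D)}$ times a polynomial, and prove that every statistical query algorithm has cost $2^{\Omega(D)}$ when $T\ge(kn)^6$. For a fixed alphabet and polynomial $T$ and $1/\varepsilon$, the exponent is $n\log\log n$, against $n\log n$ for enumeration. The method also identifies the minimal automaton. It runs in polynomial time whenever each state is either reached by a frequent prefix or distinguishable from the others.

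## Résumé

Nous étudions le temps nécessaire pour apprendre un automate stochastique déterministe quelconque à partir de mots aléatoires. Pour un alphabet fixé, une longueur moyenne polynomiale et une précision polynomiale, notre algorithme apprend tout automate à $n$ états en temps $2^{O(n\log\log n)}$. L'ordre de cet exposant est optimal pour les requêtes statistiques. Le temps devient polynomial lorsque chaque état est atteint par un préfixe fréquent ou se distingue des autres.

## 1 Introduction

Stochastic regular languages can be identified from positive examples by enumeration (Angluin 1988). Once the number $n$ of states and the length of the strings are bounded, polynomially many examples determine a good approximation (Abe & Warmuth 1992). The difficulty is the running time, since there are $n^{\Theta(kn)}$ deterministic structures on $k\ge2$ letters.

Carrasco and Oncina (1994, 1999) replaced enumeration with state merging. Their algorithm `rlips` identifies in the limit every stochastic deterministic automaton, cycles included, in time linear in the size of the sample. They also asked how large the sample must be, and proposed a measure $\Gamma$ of the difficulty of a target for algorithms of their class.

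Later guarantees depend on a *distinguishability* $\mu$: any two states must assign to some string probabilities that differ by at least $\mu$. Ron, Singer and Tishby (1995) obtained time polynomial in $1/\mu$ for acyclic automata, and Clark and Thollard (2004) for general ones. The same parameter, or its version for prefixes, is used by Palmer and Goldberg (2007), Balle, Castro and Gavaldà (2013), and Baumgartner and Verwer (2026). It can be avoided if the learner may ask for continuations of prefixes of its choice (Kakade et al. 2023; Liu & Moitra 2024), but a stochastic sample offers no such access.

On the negative side, Kearns et al. (1994) encoded noisy parities in these automata. That construction gives a lower bound $2^{\Omega(n)}$ in the statistical query model of Kearns (1998). Balle, Castro and Gavaldà (2013) showed that this model includes the known PAC state-merging algorithms. Giapitzakis et al. (2025) proved statistical query bounds for a different task, with labelled words of fixed length over a large alphabet.

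Already for two letters and polynomial expected length, both $\Gamma$ and $1/\mu$ can be $n^{\Omega(n)}$. To our knowledge, no algorithm was known to improve on the exponent $n\log n$ of enumeration in the worst case. In this paper we show that the exponent can be lowered to

$$D=kn\,\log\bigl(1+\min\{n,\ell/k\}\bigr),\qquad \ell=\log(knT/\varepsilon), \tag{1}$$

where $T$ bounds the expected length and $\varepsilon$ is the error in variation distance. In the case just mentioned, $D=\Theta(n\log\log n)$. We also show that (1) has the optimal order for statistical query algorithms, jointly in $n$, $k$ and $T\ge(kn)^6$. Finally, we obtain polynomial time for a class that strictly extends the distinguishable automata.

The idea is explained in section 2, and the notation is fixed in section 3. Section 4 describes the algorithm, which is applied to arbitrary automata in section 5 and to the polynomial case in section 6. The lower bound is proved in section 7, and the results are discussed in section 8.

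## 2 Reaching states and telling them apart

A state-merging algorithm has two tasks. It must collect strings generated from each state, and it must decide whether two collections come from the same state. We shall see that the first task suffices.

Suppose that we hold many collections, and that each state generated at least one of them, although we do not know which. We build a model of the first $h$ symbols of every collection, for $h=1,2,\dots$. To pass from $h$ to $h+1$, we link each first letter to whichever existing model best predicts what follows it. A link may be wrong, but it predicts almost as well as the right one, and so the errors in relative entropy only add up. This backward pass resembles the policy search of Bagnell et al. (2003). Knowing one access string per state plays a related role in the query algorithm of Angluin (1981).

The problem is therefore to reach the states, and cycles are what makes this costly. Consider $n$ states in a row, where 0 is a loop and 1 advances with probability $n/T$. No single prefix reaches the last state with probability above $(n/T)^{n-1}$. Yet the simple set of prefixes $(0^*1)^{n-1}$ reaches it with probability one.

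Our main lemma finds such a set in every automaton. It keeps certain groups of cycles with at most $b$ states and discards all the others. The resulting set has a description of $O(kn\log(b+1))$ bits, so all candidates can be tried. Apart from a factor $k^{O(n)}$, the discarded cycles cost one polynomial factor in probability for every $b$ states. The choice $b\approx\ell/k$ leads to (1).

## 3 Definitions

Let $\mathcal A$ be an alphabet of $k\ge2$ letters, $\lambda$ the empty string and $\dashv$ an end marker. The logarithm $\log$ has base 2.

A *stochastic deterministic finite automaton* (SDFA) $M=(Q,\mathcal A,\delta,q_I,p)$ starts at $q_I$. At state $q$ it emits $a\in\mathcal A\cup\{\dashv\}$ with probability $p(q,a)$. It stops if $a$ is the marker and moves to $\delta(q,a)$ otherwise. An *edge* is a pair $(q,a)$ with $p(q,a)>0$. We assume that every state can be reached along edges.

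We write $P_q$ for the distribution of the string generated from $q$, and $P=P_{q_I}$. The probability that the string begins with $x$ is $P[x]$, and the distribution of the rest of the string is then $x^{-1}P$. The *variation distance* is $\|P-P'\|=\frac12\sum_w|P(w)-P'(w)|$.

The learner receives independent examples from $P$. It knows a bound $n\ge|Q|$ and a bound $T$ on their expected length, marker included. Thus a run makes at most $T$ visits to states on average, and $\sum_{x\in\mathcal A^*}P[x]\le T$. The probability that a run visits $q$ is denoted by $v(q)$. Running times are expected values over the lengths of the examples.

The *canonical generator* is the minimal SDFA for $P$. It is *$\Delta$-separated* if $\|P_q-P_{q'}\|\ge\Delta$ for all $q\ne q'$ and every edge is used by a run with probability at least $\Delta$. Every canonical generator is $\Delta$-separated for some $\Delta>0$. This parameter is needed only for exact identification. It can be exponentially larger than $\mu$, because it measures a difference spread over all strings.

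A *selector* is a prefix-free set $S\subset\mathcal A^*$, given by a partial deterministic acceptor. It *selects* $w$ if $w=xy$ with $x\in S$, and $y$ is then the *remainder*. Its *weight* is $P[S]=\sum_{x\in S}P[x]$. It is *pure for $q$* if every $x\in S$ with $P[x]>0$ leads to $q$. In that case, the remainder of a selected example has distribution $P_q$.

A family of selectors is a *$(\theta,\rho)$-cover* if it contains $\{\lambda\}$ and, for every $q$ with $v(q)\ge\theta$, a selector of weight at least $\rho$ that is pure for $q$. Its other members are arbitrary.

A *statistical query* with *tolerance* $\tau$ is a function $f$ from strings to $[-1,1]$. Its answer is any number within $\tau$ of the expectation of $f$ under $P$. Such queries can be answered from examples, as recalled in the Appendix.

## 4 The inference algorithm

Given $0<\varepsilon<1$, we set

$$H=\lceil 2T/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon^2}{16H},\qquad B=H\ln\frac{k+1}{\eta},\qquad \theta=\frac{\varepsilon^2}{4nB}. \tag{2}$$

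The numbers $H$, $B$, $1/\eta$ and $1/\theta$ are all bounded by polynomials in $knT/\varepsilon$.

The algorithm `relink` (Fig. 1) receives a family $\mathcal S$ of selectors. It builds an SDFA with states $(S,h)$, for $S\in\mathcal S$ and $0\le h\le H$. A state $(S,0)$ emits the marker. For $h\ge1$, the state $(S,h)$ emits $a$ with probability $\hat p(S,a)$, and its transitions lead to level $h-1$.

Let $y_{:h}$ consist of the first $h$ symbols of $y$, or of all of $y$ if it is shorter. Let $c_{S,h}(y)$ be minus the natural logarithm of the probability that the output from $(S,h)$ begins with $y_{:h}$. As $\hat p\ge\eta/(k+1)$, we have $0\le c_{S,h}\le B$. The transitions are chosen by means of the queries

$$f_{S,a,S',h}(w)=\begin{cases}c_{S',h}(y)/B&\text{if } w=xay \text{ with } x\in S,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

```
algorithm relink
input:  𝒮 (family of selectors), τ (tolerance of the estimates)
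output: SDFA with initial state ({λ}, H)
begin algorithm
  do ( ∀S ∈ 𝒮 )
    g(a) = τ + max{0, estimate of P[Sa]}         [∀a ∈ 𝒜 ∪ {⊣}]
    G = sum of the g(a)
    p̂(S,a) = (1−η) g(a)/G + η/(k+1)              [∀a ∈ 𝒜 ∪ {⊣}]
  end do
  do ( h = 1, ..., H )
    do ( ∀S ∈ 𝒮, ∀a ∈ 𝒜 )
      S* = the S' ∈ 𝒮 with the least estimate for f_{S,a,S',h−1}
      add a transition labelled a from (S,h) to (S*, h−1)
    end do
  end do
end algorithm
```

Figure 1: Algorithm `relink`.

**Lemma 1** *Let $\mathcal S$ be a $(\theta,\rho)$-cover and $\tau=\eta\rho/(2(k+1)B)$. Then the distribution $\hat P$ produced by `relink` satisfies $\|P-\hat P\|\le\varepsilon$.*

**Proof.** Call $q$ *heavy* if $v(q)\ge\theta$, and *light* otherwise. For each heavy $q$, fix a selector $S_q\in\mathcal S$ that is pure for $q$ and has weight at least $\rho$. Take $S_{q_I}=\{\lambda\}$.

Let $K(q,S,h)$ be the relative entropy, in nats, of the distribution of $y_{:h}$ under $P_q$ with respect to its distribution from $(S,h)$. It equals the mean of $c_{S,h}$ under $P_q$ minus an entropy that does not depend on $S$. Hence $0\le K\le B$, and $K(q,S,0)=0$. If $S^*_a$ is the choice made for $(S,h)$ and $a$, the chain rule gives

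$$K(q,S,h)=\sum_{a\in\mathcal A\cup\{\dashv\}}p(q,a)\ln\frac{p(q,a)}{\hat p(S,a)}+\sum_{a\in\mathcal A}p(q,a)\,K(\delta(q,a),S^*_a,h-1). \tag{4}$$

Let $q$ be heavy and $S=S_q$. Since $P[Sa]\le g(a)\le P[Sa]+2\tau$, we have $G\le(1+\eta)P[S]$. Therefore $\hat p(S,a)\ge p(q,a)(1-\eta)/(1+\eta)$, and the first sum in (4) is at most $3\eta$.

Now let $(q,a)$ be an edge leading to $q'$. The expectation of $f_{S,a,S',h-1}$ is $P[S]\,p(q,a)/B$ times the mean of $c_{S',h-1}$ under $P_{q'}$. Consequently, for every $S'\in\mathcal S$,

$$p(q,a)K(q',S_a^*,h-1)\le p(q,a)K(q',S',h-1)+2\tau B/\rho. \tag{5}$$

Put $e_h(q)=K(q,S_q,h)$ for heavy states and $e_h(q)=B$ for light ones. Apply (5) with $S'=S_{q'}$ whenever $q'$ is heavy. As $2k\tau B/\rho\le\eta$, every heavy $q$ satisfies

$$e_h(q)\le4\eta+\sum_{a\in\mathcal A}p(q,a)\,e_{h-1}(\delta(q,a)).$$

By induction, $e_h(q)$ is at most $4\eta h$ plus $B$ times the probability of visiting a light state from $q$. In particular,

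$$e_H(q_I)\le4\eta H+Bn\theta=\varepsilon^2/2.$$

By Pinsker's inequality, the distributions of $w_{:H}$ under $P$ and $\hat P$ are within $\varepsilon/2$. Strings longer than $H$ have $P$-probability at most $\varepsilon/2$. Thus $\|P-\hat P\|=\sum_w\max\{0,P(w)-\hat P(w)\}\le\varepsilon$. ■

With $N$ selectors, the algorithm makes $O(kHN^2)$ queries in $H+1$ rounds. If each round uses fresh examples, then

$$O\bigl(H\tau^{-2}\log(kHN/\alpha)\bigr) \tag{6}$$

examples answer all of them with probability $1-\alpha$. The time is polynomial in $N$, $1/\rho$, $knT/\varepsilon$ and $\log(1/\alpha)$, provided that the acceptors have polynomial size.

The hypothesis is larger than the target, but the canonical generator can be extracted from it.

**Lemma 2** *Let the canonical generator be $\Delta$-separated, and put*
$$m=\lceil\Delta^{-1}\ln(100(k+1)n)\rceil,\qquad h=\lceil100mT\rceil,\qquad \varepsilon=\Delta/(1600mh).$$
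*Given an output of `relink` with $\|P-\hat P\|\le\varepsilon$ and $m$ new examples, the structure of the canonical generator can be found with probability at least $0.9$. The time is polynomial in the size of that output and in $knT/\Delta$.*

**Proof.** With probability at least $0.98$, the examples use every edge and none is longer than $h$.

For a prefix $x$ of positive probability, let $d_x=\|x^{-1}P-x^{-1}\hat P\|$, with $d_x=1$ if $\hat P[x]=0$. The triangle inequality gives

$$2P[x]\,d_x\le\sum_y|P(xy)-\hat P(xy)|+\bigl|P[x]-\hat P[x]\bigr|.$$

Hence $\sum_{x\in\mathcal A^i}P[x]\,d_x\le2\varepsilon$ for every $i$. By Markov's inequality, the probability that some example has a prefix $x$ with $|x|<h$ and $d_x>\Delta/8$ is at most $16mh\varepsilon/\Delta=0.01$.

Exclude these failures, and let $x,x'$ be prefixes of the examples. The distance $\|x^{-1}\hat P-x'^{-1}\hat P\|$ is at most $\Delta/4$ if they lead to the same state, and at least $3\Delta/4$ otherwise.

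For any distributions $R$ and $R'$, the distance $\|R-R'\|$ is the mean under $R$ of $\max\{0,1-R'(y)/R(y)\}$. The quotients of $\hat P$ can be sampled and evaluated. We can therefore estimate all the required distances within $\Delta/5$, with probability $0.99$. This groups the prefixes by state, and the examples then exhibit all the edges. ■

## 5 Convergence for arbitrary automata

We now construct a cover that depends only on $n$, $k$ and a block size $b$.

A *$b$-chain* is a partial deterministic acceptor with one final state, which has no outgoing transitions, and at most $n$ other states. The latter are divided into blocks $C_1,\dots,C_m$ of at most $b$ states, and the initial state lies in $C_1$. Exactly one transition leaves each block $C_i$. It enters $C_{i+1}$, or the final state if $i=m$.

A chain accepts a prefix-free set. There are fewer than $2^n$ choices for the block sizes, at most $b$ for the initial state, and at most $2b+1$ for each transition. All $b$-chains can thus be listed in time $(b+1)^{O(kn)}$.

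To show that some chain reaches a given state often, we use spanning forests. A *forest* on $U\subset Q$ is a choice of one outgoing edge at each state of $U$ that forms no cycle inside $U$. Loops count as cycles, and an edge labelled $\dashv$ leaves every set. The weight $\omega(F)$ of a forest is the product of the probabilities of its edges. There are at most $(k+1)^{|U|}$ forests on $U$, and we denote their total weight by $Z(U)$, with $Z(\emptyset)=1$.

The matrix-tree theorem (see the Appendix) gives two facts for $u\in U$:

- **(F1)** The probability that a run from $u$ first leaves $U$ by the edge $e$ is $\sum_F\omega(F)/Z(U)$. The sum ranges over the forests whose path from $u$ leaves $U$ by $e$.
- **(F2)** The ratio $Z(U-\{u\})/Z(U)$ is the expected number of visits to $u$ made by a run from $u$ before it leaves $U$.

Every nonempty set of states has an edge leaving it, because runs stop with probability one.

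A *cluster* is a nonempty set $C\subset Q$ with a number $W_C>0$ and a number $\varphi_C(e)\in(0,1]$ for each edge $e$ leaving $C$. One such edge, called *preferred*, has $\varphi_C(e)=1$. Moreover:

- **(C1)** For each edge $e$ leaving $C$, some forest on $C$ of weight $W_C\,\varphi_C(e)$ has $e$ as its only edge leaving $C$.
- **(C2)** Every forest $F$ on $C$ satisfies $\omega(F)\le W_C\prod_e\varphi_C(e)$, where $e$ ranges over the edges of $F$ leaving $C$.

By (C2), $Z(C)\le(k+1)^{|C|}W_C$. Together with (C1) and (F1), this shows that from *any* state of $C$,

$$\Pr(\text{the run first leaves } C \text{ by } e)\ge(k+1)^{-|C|}\varphi_C(e). \tag{7}$$

The next lemma uses the contraction of Chu and Liu (1965) and Edmonds (1967), stopped at a given size. A similar hierarchy of cycles appears in Freidlin and Wentzell (1984).

**Lemma 3** *For every $b\ge1$, any set $V\subset Q$ can be partitioned into clusters of at most $b$ states so that every cycle of clusters formed by preferred edges contains more than $b$ states in total.*

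**Proof.** Each singleton is a cluster. Indeed, let $W$ be the largest probability of an edge leaving it, and let $\varphi(e)=p(e)/W$. Start with the partition into singletons.

Suppose that the preferred edges of $C_1,\dots,C_m$ form a cycle and that their union $C$ has at most $b$ states. For an edge $e$ leaving some $C_i$, write $\varphi(e)=\varphi_{C_i}(e)$. Let $\gamma\in(0,1]$ be the largest value of $\varphi$ on an edge leaving $C$. Declare such an edge preferred, and put

$$W_C=\gamma\prod_iW_{C_i},\qquad \varphi_C(e)=\varphi(e)/\gamma.$$

To check (C1), let $e$ leave $C$ from $C_i$. Take the forest given by (C1) for $e$ in $C_i$, and the one for the preferred edge in each of the other parts. Their union has no cycle and leaves $C$ only by $e$. Its weight is $\varphi(e)\prod_jW_{C_j}=W_C\,\varphi_C(e)$.

To check (C2), restrict a forest $F$ on $C$ to each part and apply (C2) there. The factors of edges between different parts are at most one and may be dropped. This gives

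$$\omega(F)\le\prod_iW_{C_i}\prod_{e\in F\text{ leaving }C}\gamma\,\varphi_C(e).$$

At least one edge of $F$ leaves $C$, and $\gamma\le1$. So (C2) holds for $C$.

Replace the parts with $C$ and repeat. The number of clusters decreases at each step, so the process ends with the required partition. ■

**Lemma 4** *Let $q\ne q_I$ satisfy $v(q)\ge\theta$, and let $\Lambda=2nT/\theta$. For every integer $b\ge1$, some $b$-chain is pure for $q$ and has weight at least*

$$\frac\theta2\,(k+1)^{-2n}\,\Lambda^{-\lfloor n/(b+1)\rfloor}. \tag{8}$$

*Moreover, some string $x$ of length less than $n$ leads to $q$ and has $P[x]\ge\frac\theta2(k+1)^{-n}\Lambda^{-n}$.*

**Proof.** Let $V$ be the set of states $u\ne q$ with $v(u)\ge\theta/(2n)$. It contains $q_I$. A run visits a state outside $V\cup\{q\}$ with probability at most $\theta/2$. Hence it first leaves $V$ by an edge into $q$ with probability at least $\theta/2$. By (F1), there is a forest $F$ on $V$ whose path from $q_I$ ends at $q$ and such that

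$$\omega(F)\ge\frac\theta2\,(k+1)^{-n}Z(V). \tag{9}$$

A run started at $u\in V$ visits $u$ at most $T/v(u)\le\Lambda$ times on average. Removing states one at a time and using (F2), we obtain

$$Z(V)\ge\Lambda^{-|Y|}\,Z(V-Y)\qquad\text{for every }Y\subset V. \tag{10}$$

The string spelled by the path of $F$ from $q_I$ has prefix probability at least $\omega(F)$. Thus (9) and (10) with $Y=V$ prove the last assertion.

Now partition $V$ as in Lemma 3. Each cluster has one preferred edge, so the cycles of clusters are disjoint. There are therefore at most $\lfloor n/(b+1)\rfloor$ of them. Choose one preferred edge on each cycle, and let $Y$ be the set of their origins.

In every cluster, take the forest given by (C1) for the preferred edge. A cycle in the union of these forests must pass from cluster to cluster by preferred edges, and so it contains a chosen edge. Deleting the chosen edges therefore leaves a forest on $V-Y$. Its weight is at least $\prod_CW_C$, since the deleted probabilities are at most one. By (9) and (10),

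$$\omega(F)\ge\frac\theta2\,(k+1)^{-n}\Lambda^{-\lfloor n/(b+1)\rfloor}\prod_CW_C. \tag{11}$$

Follow the path of $F$ from $q_I$ to $q$. Let $C_1$ be the cluster of $q_I$. Given $C_i$, let $e_i$ be the last edge of the path with origin in $C_i$, and let $C_{i+1}$ be the cluster that it enters. Stop when an edge $e_m$ enters $q$. The clusters $C_1,\dots,C_m$ are distinct. Applying (C2) to $F$ in every cluster, and keeping only the factors of the $e_i$, gives

$$\omega(F)\le\prod_CW_C\ \prod_{i=1}^m\varphi_{C_i}(e_i). \tag{12}$$

Form the $b$-chain with blocks $C_1,\dots,C_m$, all the edges inside each block, and the links $e_1,\dots,e_m$. It follows transitions of $M$, so it is pure for $q$. By the Markov property and (7), its weight is at least $(k+1)^{-n}\prod_i\varphi_{C_i}(e_i)$. Comparing (11) with (12) yields (8). ■

**Theorem 5** *Every SDFA with at most $n$ states and expected length at most $T$ can be learned from a stochastic sample to variation distance $\varepsilon$, with probability $1-\alpha$, in time*

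$$2^{O(D)}\,\mathrm{poly}\bigl(knT/\varepsilon,\ \log(1/\alpha)\bigr).$$

*The algorithm uses only statistical queries, whose number and inverse tolerance obey the same bound. If the canonical generator is $\Delta$-separated for a given $\Delta$, its structure can be identified from the sample within this time bound, with $\Delta$ in place of $\varepsilon$.*

**Proof.** By (2), $\log\Lambda=O(\ell)$.

If $\ell<k$, let $\mathcal S$ consist of the singletons $\{x\}$ with $|x|<n$. By Lemma 4, it is a $(\theta,\rho)$-cover with $|\mathcal S|$ and $1/\rho$ at most $2^{O(n\ell)}$. In this case $D=kn\log(1+\ell/k)\ge n\ell$.

If $\ell\ge k$, let $\mathcal S$ consist of $\{\lambda\}$ and all $b$-chains, with $b=\min\{n,\lceil\ell/k\rceil\}$. Its size is $(b+1)^{O(kn)}=2^{O(D)}$. The exponent $\lfloor n/(b+1)\rfloor$ is zero if $b=n$, and at most $kn/\ell$ otherwise. So (8) gives a $(\theta,\rho)$-cover with $1/\rho\le2^{O(kn)}/\theta$. In this case $D\ge kn$.

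Lemma 1 and (6) now prove the claims about learning.

For identification, use the value of $\varepsilon$ in Lemma 2. It is inverse polynomial in $knT/\Delta$, so the resulting exponent is within a constant factor of the one stated. The confidence is raised to $1-\alpha$ by taking the most frequent structure, up to isomorphism, in $O(\log(1/\alpha))$ independent runs. ■

## 6 Convergence in polynomial time

A state $q$ is *$\rho$-reachable* if some string $x$ with $P[x]\ge\rho$ leads to it. It is *$\mu$-distinguishable* if, for every $q'\ne q$, some string $z$ satisfies $|P_q[z]-P_{q'}[z]|\ge\mu$. The string $z$ may end with the marker, so the usual notion of distinguishability implies this one.

If all states are reachable, the frequent prefixes form a cover and no distinguishability is needed. By pooling examples as Clark and Thollard (2004) do, we can let each state satisfy either condition.

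**Theorem 6** *Suppose that every state is $\rho$-reachable or $\mu$-distinguishable, for given $\rho$ and $\mu$. Then $P$ can be learned to variation distance $\varepsilon$, with probability $1-\alpha$, in time polynomial in $k$, $n$, $T$, $1/\rho$, $1/\mu$, $1/\varepsilon$ and $\log(1/\alpha)$. The same holds for identifying a $\Delta$-separated canonical generator, with $\Delta$ in place of $\varepsilon$.*

**Proof.** By Lemmas 1 and 2, it is enough to construct a cover of polynomial size and inverse polynomial weight. The construction has polynomially many steps, each using fresh examples. By the bounds in the Appendix, we may assume that all estimates have the accuracy stated.

Estimate all prefix probabilities within $\rho/4$, and let $X\subset\mathcal A^*$ contain the prefixes with estimate at least $3\rho/4$. Then $X$ contains every $x$ with $P[x]\ge\rho$, including $\lambda$. Its members have $P[x]\ge\rho/2$, so $|X|\le2T/\rho$. Call a state *seeded* if a member of $X$ leads to it. Every unseeded state is $\mu$-distinguishable.

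Let $\beta=\rho\theta/(12k(n+1)T)$. Given two pure selectors of weight at least $\beta$, estimate all prefix probabilities of their remainders within $\mu/5$. Declare the selectors *compatible* if all the estimates differ by less than $\mu/2$. Selectors for the same state are compatible. Selectors for different states are incompatible if either state is unseeded.

We grow a graph with one *root* for each $x\in X$, and with *inner nodes* that represent distinct unseeded states. Each pair $(u,a)$ of a node and a letter is open, closed, or an arc to an inner node. At first there are no inner nodes and all pairs are open. The arcs will always agree with the transitions of $M$. Hence, for a root $x$ and an open pair $(u,a)$,

$$S(x,u,a)=\{xya:\ y\text{ labels a path from the root }x\text{ to }u\}$$

is a pure selector.

At each step, estimate the weights of these selectors within $\beta$. Stop if all the estimates are below $2\beta$. Otherwise choose a selector with estimate at least $2\beta$ and proceed as follows.

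1. If it is compatible with some $\{x'\}$, $x'\in X$, close $(u,a)$. This happens exactly when its state is seeded.
2. Otherwise, compare it with the selector stored at each inner node. These comparisons are exact. Direct $(u,a)$ to the compatible node if there is one. If there is none, direct it to a new node, which stores this selector and has all its pairs open.

There are at most $k(|X|+n)$ steps. At the end, every $S(x,u,a)$ has weight below $3\beta$.

Let $q$ be unseeded with $v(q)\ge\theta$. For a seeded state $s$, let $\pi_s$ be the probability that a run from $s$ reaches $q$ through unseeded states only. Split each run at its last visit to a seeded state before its first visit to $q$. Since the expected number of visits is at most $T$, this gives $\theta\le T\max_s\pi_s$. So, for some root $x$, an example begins with $x$ and continues to $q$ through unseeded states with probability at least $\rho\theta/(2T)$.

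Such a continuation meets no closed pair. At most $k(n+1)$ open pairs are accessible from $x$, and together they account for probability at most $3\beta k(n+1)=\rho\theta/(4T)$. Therefore $q$ has an inner node. The strings $xy$, where $y$ labels a path from $x$ to its first arrival at that node, form a pure selector of weight at least $\rho\theta/(4T)$.

Take these selectors for all roots and inner nodes, together with the singletons $\{x\}$, $x\in X$. They form a $(\theta,\rho\theta/(4T))$-cover with at most $(n+1)|X|$ members. ■

## 7 A lower bound on the cost of learning

We now show that the exponent in Theorem 5 has the best possible order for statistical query algorithms. As in Kearns et al. (1994), the target computes a parity, but here the parity has many more bits than the automaton has states. Tables are stored compactly by sharing their final segments, as in minimal acceptors of finite languages (Champarnaud & Pin 1989). Cycles make a typical example consult each table many times. The counting argument follows Blum et al. (1994) and Feldman et al. (2017).

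**Theorem 7** *Let $n\ge600$, $T\ge(kn)^6$ and $\varepsilon=1/4$. Consider a statistical query algorithm that learns every SDFA with these parameters with probability at least $2/3$, using $N$ queries of tolerance $\tau$. For every power of two $t$ with $4\le t\le n/12$,*

$$N+1\ge t^{\Omega(kn)}\qquad\text{or}\qquad 1/\tau\ge2^{\Omega(\min\{n\ell/t,\ kn\log t\})}. \tag{13}$$

*In particular, $\max\{N,1/\tau\}\ge2^{\Omega(D)}$. The constants are absolute, and the hypothesis may have any form.*

**Proof.** Let $\mathcal A=\{0,\dots,k-1\}$ and $t=2^c$. An *address* is a string $1^ia1^m0$ with $0\le i<t$, $a\ne1$ and $0\le m<c$. There are $r=t(k-1)c\ge8$ addresses. Together with the *separator* $1^t$, they form a prefix code.

A *stage* is a sequence of independent code words that ends at the first separator. Each word is the separator with probability $\zeta=n/T$, and a uniformly chosen address otherwise. Let $U$ be the distribution of the concatenation of

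$$j=\lfloor(n-3)/(6t)\rfloor\ge n/(13t)$$

independent stages.

A *secret* $s$ assigns a bit to each address in each stage. It has $d=jr\ge kcn/26$ bits. The distribution $P^s$ generates $u$ from $U$, appends the sum modulo 2 of the bits at all the occurrences of addresses in $u$, and stops. Put $\chi_s(u)=1$ if this sum is 0, and $\chi_s(u)=-1$ otherwise.

An SDFA for $P^s$ remembers the stage, the current sum and a position inside the code word. Before the letter $a$, the position is $i$. After it, the position is the list of the bits at the addresses that are still possible. The letter 1 deletes the first bit of the list. The letter 0 adds that bit to the sum and returns to position $i=0$.

The emission probabilities depend only on $i$ or on the length of the list. There are fewer than $2t$ nonempty lists of at most $c$ bits, so a stage needs at most $6t$ states. Three more states emit the sum and the marker, for a total of at most $n$. The expected length is at most $2tj/\zeta+2\le T$.

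Let $\langle\cdot,\cdot\rangle$ be the inner product under $U$. By independence, $\langle\chi_s,\chi_{s'}\rangle$ is a product over the stages. A stage in which $s$ and $s'$ agree contributes 1. A stage in which they differ at $m\ge1$ addresses contributes the positive number

$$\sum_{i\ge0}\zeta(1-\zeta)^i\Bigl(1-\frac{2m}r\Bigr)^i=\frac{\zeta}{\zeta+2(1-\zeta)m/r}\le\zeta r\le T^{-1/2}.$$

Thus $0\le\langle\chi_s,\chi_{s'}\rangle\le T^{-j/4}$ if the secrets differ in at least $j/2$ stages. For each $s$, at most $2^j2^{rj/2}\le2^{5d/8}$ secrets differ from it in fewer stages.

Define $\tau_0>0$ by $\tau_0^2=2\max\{T^{-j/4},2^{-d/8}\}$. The hypotheses imply $\tau_0\le1/2$. For a function $g$ with $|g|\le1$, let $A(g)$ be the set of secrets with $|\langle g,\chi_s\rangle|\ge\tau_0$. Add up the $\chi_s$ with $s\in A(g)$, each with the sign of $\langle g,\chi_s\rangle$. The Cauchy–Schwarz inequality for $g$ and this sum gives

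$$\tau_0^2|A(g)|^2\le|A(g)|\bigl(2^{5d/8}+|A(g)|\,T^{-j/4}\bigr).$$

It follows that

$$|A(g)|\le2\cdot2^{5d/8}/\tau_0^2\le2^{3d/4}. \tag{14}$$

Suppose that $\tau\ge\tau_0$. The expectation of a query $f$ under $P^s$ is $\langle f_+,1\rangle+\langle f_-,\chi_s\rangle$, where

$$f_\pm(u)=\tfrac12\bigl(f(u0{\dashv})\pm f(u1{\dashv})\bigr).$$

Let the oracle answer $\langle f_+,1\rangle$ whenever this is allowed. It is allowed for every $s\notin A(f_-)$. Fix the random choices of the learner, and consider the run in which all the answers have this form. By (14), this is the actual run for all but $N2^{3d/4}$ secrets.

Let $\hat P$ be its output. Let $g(u)$ be $(\hat P(u0{\dashv})-\hat P(u1{\dashv}))/U(u)$, truncated to $[-1,1]$. If $\|\hat P-P^s\|\le1/4$, then

$$1-\langle g,\chi_s\rangle=\sum_uU(u)\,|g(u)-\chi_s(u)|\le2\|\hat P-P^s\|\le\tfrac12,$$

and so $s\in A(g)$. For a uniformly chosen secret, the probability of success is therefore at most $(N+1)2^{-d/4}$. Hence either $\tau<\tau_0$ or $N+1\ge\frac23\,2^{d/4}$, which proves (13).

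Finally, let $x=\min\{n,\ell/k\}$, and let $t$ be the least power of two not below $\max\{4,\sqrt x\}$. Then $t\le2\sqrt n\le n/12$. Moreover, $kn\log t=\Omega(D)$, and

$$n\ell/t\ge knx/t=\Omega(kn\min\{x,\sqrt x\})=\Omega(D).\qquad\blacksquare$$

## 8 Results and discussion

Theorems 5 and 7 determine the worst-case statistical query cost, up to constants in the exponent and polynomial factors. For $\varepsilon=1/4$ and $T\ge(kn)^6$, the main cases are the following.

| Range | Cost |
|---|---|
| $k$ fixed, $T$ polynomial in $n$ | $2^{\Theta(n\log\log n)}$ |
| $k$ fixed, $T\le2^n$ | $(\log T)^{\Theta(n)}$ |
| $k\ge\log T$ | $T^{\Theta(n)}$ |
| $T\ge2^{kn}$ | $n^{\Theta(kn)}$ |

The automata of section 7 also show how large the earlier measures can be. Take $t=4$. The two states that open the middle stage are reached only by prefixes of probability $T^{-\Omega(n)}$, and they are distinguished only by strings of probability $T^{-\Omega(n)}$. For a fixed alphabet, Theorem 5 thus replaces the base $T$ of those measures with $\log T$.

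Theorem 6 extends the known polynomial case strictly. Take the usual automaton that generates $m$ random bits followed by a parity. Place before it a binary tree of depth $O(\log m)$, with fair choices, whose leaves lead to all its states. Every state is then $\Omega(1/m)$-reachable, although the distinguishability is $2^{-\Omega(m)}$. More generally, polynomial time holds for every automaton whose edge probabilities are bounded below by a constant and whose states lie within $O(\log n)$ steps of the initial one.

The results have two limitations. First, the worst-case algorithm saves time by using more examples than enumeration. By (6), it takes $2^{O(n)}\mathrm{poly}(T/\varepsilon)$ of them for a fixed alphabet and confidence. Some such price is unavoidable for statistical queries, since (13) with $t\approx\sqrt n$ shows that $n^{o(kn)}$ queries require tolerance $2^{-\Omega(\sqrt n)}$. Second, Theorem 7 does not apply to algorithms that combine individual examples algebraically, as Gaussian elimination does. Whether they can lower the exponent for all automata remains open.

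## 9 Conclusions

To learn a stochastic deterministic automaton it is enough to reach its states, and every state that matters can be reached through a chain of small blocks. These two facts give an algorithm that needs no assumption on the target. For a fixed alphabet and polynomial length, it lowers the exponent of enumeration from $n\log n$ to $n\log\log n$, which is optimal for statistical queries. The same method runs in polynomial time unless some state is both hard to reach and hard to distinguish.

## Appendix

We use the following standard results.

*Averages.* The mean of $m$ independent copies of a variable in $[-1,1]$ deviates from its expectation by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$ (Hoeffding 1963). Thus $\lceil2\tau^{-2}\ln(2N/\alpha)\rceil$ examples answer $N$ queries fixed in advance, with probability $1-\alpha$. Rounding errors in (3) can be absorbed into the tolerance.

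*Prefixes.* The empirical distribution function of $m$ independent observations is uniformly within $\tau$ of the true one, except with probability $2e^{-2m\tau^2}$ (Massart 1990). The strings with a given prefix form an interval in dictionary order. Hence, with the same confidence, all prefix probabilities are estimated simultaneously within $2\tau$.

*Relative entropy.* Pinsker's inequality states that a relative entropy of $K$ nats implies a variation distance of at most $\sqrt{K/2}$.

*Forests.* Let $A_U$ be the matrix of one-step probabilities between the states of $U$, and regard each edge leaving $U$ as entering an absorbing state of its own. The matrix-tree theorem (Chaiken 1982) gives $\det(I-A_U)=Z(U)$. Its form for absorption probabilities is (F1) (Freidlin & Wentzell 1984, chapter 6, section 3). The expected number of visits in (F2) is the entry $(u,u)$ of $(I-A_U)^{-1}$, which equals $Z(U-\{u\})/Z(U)$ by Cramer's rule.
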